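# Optimal Generators for Inference with Maximum Mean Discrepancy

Claude

*Autonomous unpublished manuscript*

**Abstract.** A generative model does not determine its generator: many maps from random seeds to data produce the same family of distributions. The choice matters when one set of seeds is reused at every parameter value, as in simulated minimum maximum mean discrepancy (MMD) estimation. We ask how accurate the best generator of a given model is. We work with smooth kernels on a cube and arbitrary models of dimension up to $\sqrt n/\log n$. Up to constant factors and an additive $O(n^{-1/2})$, the least uniform MMD error achievable with $n$ seeds is $\gamma/\sqrt n$, where $\gamma$ is Talagrand's $\gamma_2$ functional of the model in the *Wasserstein* distance. The kernel affects only the constants, and the rate is attained by gluing optimal transport plans along a tree. The same quantity governs the generalisation error of the estimator, with lower bounds that hold for every generator and extend to well-specified problems. In particular, the model-free bound stated for this estimator by Briol et al. (2019) is false, and no choice of generator repairs it.

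## 1 Introduction

Let $\mathcal M=\{\mathbb P_\theta:\theta\in\Theta\}$ be a family of distributions on $\mathcal X=[0,1]^d$, to be fitted to the empirical measure $\mathbb Q^m$ of $m$ independent and identically distributed (IID) observations from $\mathbb Q$. A *generator* for $\mathcal M$ is a probability space $(\mathcal U,\mathbb U)$ with measurable maps $G_\theta:\mathcal U\to\mathcal X$ that push $\mathbb U$ forward to $\mathbb P_\theta$. Given IID seeds $u_1,\dots,u_n\sim\mathbb U$, independent of the data, write
$$\mathbb P^n_\theta=\frac1n\sum_{i=1}^n\delta_{G_\theta(u_i)} .$$
Briol et al. (2019) study the estimator $\hat\theta_{n,m}$ that minimises the MMD between $\mathbb P^n_\theta$ and $\mathbb Q^m$.

For each fixed $\theta$, the law of $\mathbb P^n_\theta$ is the same for all generators. The joint law over $\theta$ is not, and an optimiser can exploit it by finding parameters that look good only on the seeds drawn. This raises a question: **how small can this effect be made by choosing the generator, and which property of the model decides the answer?**

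The second bound in Theorem 1 of Briol et al. (2019) would make the question moot. It asserts a generalisation error of order $n^{-1/2}+m^{-1/2}$ for any model and generator, a rate which the authors contrast with those for the Wasserstein distance. However, its proof applies a concentration inequality for fixed $\theta$ to a supremum over $\theta$. Their first bound, which involves no simulation, is unaffected.

Other work takes the generator as given. Pakes and Pollard (1989) and Dziugaite et al. (2015) control simulated criteria through the complexity of the function class it induces, and Alquier et al. (2026) treat simulated MMD estimators for time series. Chérief-Abdellatif and Alquier (2022) give finite-sample bounds without simulation error. Niu et al. (2023) and Bharti et al. (2023) reduce the simulation error at a fixed $\theta$.

Choosing a generator amounts to choosing common random numbers (Glasserman and Yao, 1992), that is, a joint coupling of all the $\mathbb P_\theta$. The closest work on such couplings seeks near-optimal cost for every pair (Angel and Spinka, 2019; Li and Anantharam, 2019). For quadratic cost and $d\ge2$, Li and Anantharam show that this is impossible in general. We shall see that this obstruction costs only a constant factor in our problem.

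The paper makes three contributions.

1. In Section 2, we construct a generator whose chaining complexity matches the Wasserstein complexity of the model.
2. In Section 3, we determine the optimal uniform simulation error model by model. We then prove generalisation bounds for $\hat\theta_{n,m}$, with lower bounds valid for all generators in the M-open (misspecified) and M-closed (well-specified) settings. To our knowledge, no such characterisation was previously available.
3. In Section 4, we evaluate the complexity for mixtures and for models with bounded densities, and deduce a counterexample to the model-free bound.

## 2 The Wasserstein Complexity of a Generative Model

### 2.1 Kernels and Estimators

Let $k$ have reproducing kernel Hilbert space $\mathcal H$ and feature map $\Phi(x)=k(\cdot,x)$. Put $\mu(\mathbb P)=\int\Phi\,d\mathbb P$, so that $\mathrm{MMD}(\mathbb P\|\mathbb Q)=\|\mu(\mathbb P)-\mu(\mathbb Q)\|$. Lebesgue measure on $\mathcal X$ is denoted by $\lambda$.

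**Assumption 1.** The kernel is $C^\infty$ on $\mathbb R^d\times\mathbb R^d$. For some $c>0$ and all $x,y\in\mathcal X$, it satisfies $k(x,x)\le1$ and $\|\Phi(x)-\Phi(y)\|\ge c|x-y|$.

This assumption is in force throughout. After normalisation, it covers Gaussian and inverse multiquadric kernels and their finite mixtures. Constants $c,C>0$, including those implicit in $\asymp$, depend only on $d$, $k$ and, where they appear, the numbers $a$ and $C_0$ below. They do not otherwise depend on the model.

The *uniform simulation error* of a generator is
$$\Delta_n(G)=\mathbb E\sup_{\theta\in\Theta}\mathrm{MMD}(\mathbb P^n_\theta\|\mathbb P_\theta),$$
with outer expectation where necessary. We let $\hat\theta_{n,m}$ be any estimator satisfying
$$\mathrm{MMD}(\mathbb P^n_{\hat\theta_{n,m}}\|\mathbb Q^m)\le\inf_\theta\mathrm{MMD}(\mathbb P^n_\theta\|\mathbb Q^m)+2/\sqrt n. \tag{1}$$
Our upper and lower bounds hold for every such estimator. This includes minimisers of the U-statistic used by Briol et al. Indeed, up to a term free of $\theta$, that statistic equals $\mathrm{MMD}^2(\mathbb P_\theta^n\|\mathbb Q^m)-v_\theta/(n-1)$, where $v_\theta\in[0,1]$ is the variance of $\Phi$ under $\mathbb P^n_\theta$. The *generalisation error* is
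$$\mathcal E=\mathrm{MMD}(\mathbb P_{\hat\theta_{n,m}}\|\mathbb Q)-\inf_\theta\mathrm{MMD}(\mathbb P_\theta\|\mathbb Q).$$

### 2.2 The Chaining Functional

For a pseudometric space $(T,\delta)$, Talagrand's functional is
$$\gamma_2(T,\delta)=\inf_{(T_s)}\ \sup_{\theta\in T}\ \sum_{s\ge0}2^{s/2}\delta(\theta,T_s),$$
where $T_s\subset T$, $|T_0|=1$ and $|T_s|\le2^{2^s}$. With $W_2$ the quadratic Wasserstein distance, we call
$$\gamma=\gamma_2(\mathcal M,W_2)$$
the *Wasserstein complexity* of the model. It involves neither a kernel nor a generator.

**Assumption 2.** For some $p\ge1$ and all $\epsilon\in(0,1]$, the model contains a $W_2$-net of radius $\epsilon$ with at most $(2/\epsilon)^p$ elements. Moreover, $n\ge3$ and $p\log n\le\sqrt n$.

For a model that is Lipschitz in $W_2$ over a bounded parameter set, $p$ is at most the number of parameters times a logarithmic factor.

### 2.3 Generators from Transport Trees

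A generator induces the pseudometric $d_G(\theta,\eta)=\|G_\theta-G_\eta\|_{L^2(\mathbb U)}$, and always $d_G\ge W_2$. In general the reverse inequality cannot be arranged, even up to a constant. It can be arranged at the level of $\gamma_2$.

**Lemma 1 (Tree Coupling).** *Every finite model has a generator with $\gamma_2(\Theta,d_G)\le C\gamma_2(\mathcal M,W_2)$, where $C$ is universal.*

The construction approximates each distribution by successively finer ones and joins consecutive approximations by optimal transport plans. These plans are indexed by the edges of a tree, so they can all be realised at once.

## 3 Behaviour of Minimum MMD Estimators with Shared Seeds

Proofs are given in the appendices.

### 3.1 Uniform Simulation Error

We begin with a given generator.

**Proposition 1 (Error of a Given Generator).** *If $\log|\Theta|\le C_0\sqrt n$, then every generator satisfies*
$$1+\sqrt n\,\Delta_n(G)\asymp1+\gamma_2(\Theta,d_G).$$

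Optimising over generators gives our first main result.

**Theorem 1 (Optimal Simulation Error).** *Under Assumption 2,*
$$\frac{c\gamma-C}{\sqrt n}\ \le\ \inf_G\Delta_n(G)\ \le\ \frac{C(\gamma+1)}{\sqrt n}.$$

Although the error is measured in MMD, its size is set by the Wasserstein geometry of the model. Two distributions may be almost indistinguishable in MMD while any generator must move its outputs appreciably to turn one into the other. These movements allow the seeds to be overfitted.

The exponent $1/2$ in Assumption 2 is the largest that works in all dimensions.

**Proposition 2 (Limits of the Characterisation).** *Let $1/2+1/d<\alpha<1$. For large $n$ there are finite models with $\log|\mathcal M|\le n^\alpha$ such that $\sqrt n\inf_G\Delta_n(G)/(1+\gamma)\to\infty$.*

### 3.2 Generalisation Bounds

A large uniform error need not mislead a minimiser, so lower bounds for the estimator require a separate argument. Let $D$ be the MMD diameter of $\mathcal M$, and set
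$$\rho=\min\{\gamma/\sqrt n,\ D\}.$$
Let $L_n$ be one plus the logarithm of the number of MMD balls of radius $n^{-1/2}$ needed to cover all distributions on $\mathcal X$. Assumption 1 gives $L_n=n^{o(1)}$ (Lemma 2).

**Theorem 2 (Optimal Generalisation Bounds).** *Let Assumption 2 hold.*

*(i) There is a generator such that, for every submodel of $\mathcal M$, every $\mathbb Q$ and every $m$,*
$$\mathbb E\,\mathcal E\le C\big(\rho+n^{-1/2}+m^{-1/2}\big).$$

*(ii) Suppose that $\mathcal M$ is connected in $W_2$, that $\mathbb P_\theta\ge a\lambda$ for some $a>0$ and all $\theta$, and that $\rho\ge C(\sqrt{L_n/n}+m^{-1/2})$. Then $\mathcal M$ has a finite submodel such that, for every generator, there is a $\mathbb Q$ with*
$$\Pr(\mathcal E\ge c\rho)\ge1/2 .$$

Under these conditions, $\rho$ is therefore the best guarantee that is inherited by submodels.

The distribution $\mathbb Q$ must be chosen after the generator. If $\mathbb Q$ were known, each $\mathbb P_\theta$ could be generated so that its MMD witness function, evaluated at the output, is monotone in one common uniform variable. Uniform convergence of the empirical distribution function would then give $\mathrm{MMD}(\mathbb P_\theta^n\|\mathbb Q)\ge\mathrm{MMD}(\mathbb P_\theta\|\mathbb Q)-O_P(n^{-1/2})$ for all $\theta$ at once.

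The lower bound does not depend on misspecification.

**Theorem 3 (M-closed Lower Bound).** *Let Assumption 2 hold, with $\mathbb P_\theta\ge a\lambda$ for all $\theta$, and suppose that*
$$Cn/\gamma^2\le m\le n/(CL_n).$$
*There is a model $\mathcal M'$, consisting of a finite submodel of $\mathcal M$ and at most $e^{L_n}$ further distributions, with the following property. For every generator of $\mathcal M'$, some $\mathbb Q\in\mathcal M'$ satisfies*
$$\Pr\big(\mathrm{MMD}(\mathbb P_{\hat\theta_{n,m}}\|\mathbb Q)\ge c\gamma/\sqrt n\big)\ge c .$$

## 4 The Importance of Generator Selection: Two Classes of Models

### 4.1 Mixture Models

Consider $N$ movable atoms on a uniform background:
$$\mathbb P_\theta=\frac12\lambda+\frac1{2N}\sum_{j=1}^N\delta_{\theta_j},\qquad\theta\in\mathcal X^N .$$
The *standard generator* tosses a fair coin and returns either a uniform point or $\theta_J$, with $J$ uniform. The *sorted generator* first orders the atoms along a Hilbert curve. This ordering is a familiar device in simulation (Gerber and Chopin, 2015; Bernton et al., 2019), and Theorem 1 shows that here it is optimal.

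**Proposition 3 (Simulation Error for Mixtures).** *Let $d\ge3$, and let $N$ be a power of $2^d$ with $C\le N\le c\sqrt n/\log n$. Then Assumption 2 holds, $\gamma\asymp N^{1/2-1/d}$, and*
$$\Delta_n(G^{\rm standard})\asymp\sqrt{\frac Nn},\qquad \Delta_n(G^{\rm sorted})\asymp\inf_G\Delta_n(G)\asymp\frac{N^{1/2-1/d}}{\sqrt n}.$$

Sorting thus reduces the number of seeds needed for a given accuracy by a factor of order $N^{2/d}$. No generator saves more.

Now take $N\asymp n^{1/3}$ and $m=\lceil n/\gamma\rceil$ in Theorem 3. Its hypotheses hold for large $n$, because $L_n=n^{o(1)}$. The resulting error exceeds $n^{-1/2}+m^{-1/2}$ by a factor of order $\sqrt\gamma$, which proves the following.

**Corollary 1 (No Model-Free Bound).** *Let $d\ge3$. There is a $\beta>0$ such that, for all large $n$, some finite model and sample size $m$ have the following property. For every generator, there is a $\mathbb Q$ in the model with*
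$$\Pr\Big(\mathrm{MMD}(\mathbb P_{\hat\theta_{n,m}}\|\mathbb Q)\ge n^\beta\big(n^{-1/2}+m^{-1/2}\big)\Big)\ge c.$$

A finite model can be indexed by a bounded union of open intervals on which $G_\theta$ is locally constant. With a Gaussian kernel, it then meets the hypotheses of Theorem 1 of Briol et al. (2019) and contradicts its second conclusion.

### 4.2 Models with Bounded Densities

Let $(\kappa_j,e_j)$ be the nonconstant orthonormal Neumann eigenpairs of the negative Laplacian on $\mathcal X$, and let the $g_j$ be independent standard normals. The formal series $\sum_j g_j\kappa_j^{-1/2}e_j$ is the Gaussian free field.

**Proposition 4 (Free Field Formula).** *If $a\lambda\le\mathbb P_\theta\le\lambda/a$ for all $\theta$, then*
$$\gamma\asymp\mathbb E\sup_\theta\sum_j g_j\kappa_j^{-1/2}\int e_j\,d\mathbb P_\theta .$$

For these models, the optimal simulation error can be read off from the supremum of one Gaussian field, without constructing any coupling.

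## 5 Conclusion

When seeds are shared across parameters, the best achievable simulation error in MMD is governed by the Wasserstein complexity of the model. A good generator can reduce the error by a large factor, but it cannot remove the dependence on the model.

Several questions remain. Our constants depend on the dimension and kernel, and we have not treated rough kernels or unbounded domains. We do not know where between $p=n^{1/2}$ and $p=n^{1/2+1/d}$ the characterisation first fails. The generator of Theorem 1 depends on $n$ and need not be differentiable or cheap to evaluate. Finally, our lower bounds concern one reused IID sample of seeds. They do not cover quasi-Monte Carlo designs or algorithms that draw fresh seeds at each iteration.

---

# Supplementary Material

Appendix A collects preliminary results. Appendix B proves the results of Sections 2 and 3, and Appendix C treats the examples. We write $\mathbb Pf=\int f\,d\mathbb P$.

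## A Preliminary Results

We use five known results, all with universal constants.

- **(T1) Majorising measures** (Talagrand, 2021, Chapter 2). A separable centred Gaussian process with $\delta(\theta,\eta)^2=\mathbb E(Z_\theta-Z_\eta)^2$ satisfies $\mathbb E\sup_TZ_\theta\asymp\gamma_2(T,\delta)$.
- **(T2) Chaining with Bernstein tails** (Talagrand, 2021, Section 4.5). Suppose that a centred process on a finite set $T$ satisfies $\Pr(|Y_\theta-Y_\eta|>\delta(\theta,\eta)\sqrt x+bx)\le2e^{-x}$ for all $x>0$. Then $\mathbb E\max Y_\theta\le C\gamma_2(T,\delta)+Cb\log|T|$.
- **(T3) Sudakov–Fernique** (in the form given by Chatterjee, 2005). If Gaussian vectors $X,Y$ have equal means and $\mathrm{Var}(X_\theta-X_\eta)\ge\mathrm{Var}(Y_\theta-Y_\eta)$ for all pairs, then $\mathbb E\max X_\theta\ge\mathbb E\max Y_\theta$.
- **(T4) Bounded differences** (McDiarmid, 1989). Suppose that changing one of $n$ independent inputs changes $Y$ by at most $b$. Then $\mathrm{Var}\,Y\le nb^2/4$, and each tail of $Y-\mathbb EY$ at level $x$ is at most $e^{-2x^2/(nb^2)}$.
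- **(T5) Vector contraction** (Maurer, 2016). For $B$-Lipschitz functions $\psi_i$ on a Euclidean space, $\mathbb E\max_\theta\sum_i\sigma_i\psi_i(x_{\theta i})\le\sqrt2B\,\mathbb E\max_\theta\sum_i\langle\boldsymbol\sigma_i,x_{\theta i}\rangle$. Here $\sigma_i$ and $\boldsymbol\sigma_i$ are independent uniform signs and sign vectors.

We also use the elementary bound $\mathbb E\,\mathrm{MMD}^2(\mathbb P^n\|\mathbb P)\le1/n$ for a fixed $\mathbb P$.

**Lemma 2 (Structure of the Kernel).**

*(a) On $\mathcal X$ we have $\Phi=\sum_j\phi_jh_j$, with $h_j\in\mathcal H$, $|\phi_j|\le1$ and $\sum_j\|h_j\|(1+\mathrm{Lip}\,\phi_j)<\infty$. Moreover, $L_n=n^{o(1)}$.*

*(b) There is a finite set $\mathcal F=-\mathcal F$ of unit vectors in $\mathcal H$ with $\max_{f\in\mathcal F}|f(x)-f(y)|\ge c|x-y|$ on $\mathcal X$. Each has the form $f=\int\Phi\,b_f\,d\lambda$, with $b_f$ bounded and $\lambda b_f=0$.*

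*Proof.* (a) The map $\Phi$ is smooth (Steinwart and Christmann, 2008, Section 4.3). Multiply it by a smooth cutoff equal to one on $\mathcal X$, and expand in a real Fourier series on a larger cube. The coefficients decay faster than any power of the frequency, which gives the expansion.

For any $\beta>0$, truncation at frequency $n^\beta$ leaves a uniform error $o(n^{-1/2})$. The truncated embeddings lie in a bounded subset of a space of dimension $O(n^{\beta d})$. Hence $L_n=O(n^{\beta d}\log n)$.

(b) The secants $(\Phi(x)-\Phi(y))/|x-y|$ have norm at least $c$. They equal $\int_0^1D\Phi(y+s(x-y))v\,ds$ with $|v|=1$, so they form a totally bounded set. Each is a limit of vectors $\int\Phi b\,d\lambda$ with $b$ bounded and $\lambda b=0$. Choose a finite $c/4$-net of such vectors, normalise them, and add their negatives. Every secant then has inner product at least $c/2$ with one of them. ∎

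The next lemma uses Gaussian multipliers in the manner of Giné and Zinn (1984). We need a one-sided lower bound, which desymmetrisation alone does not give.

**Lemma 3 (One-Sided Gaussian Comparison).** *Let $(f_\theta)$ be $K$ functions on $\mathcal U$ bounded by one. Let $Z$ be a centred Gaussian vector with the covariance of $(f_\theta(u))$, and put $w=\mathbb E\max Z_\theta$. Then $S=\mathbb E\max_\theta\sum_{i\le t}(f_\theta(u_i)-\mathbb Uf_\theta)$ satisfies*
$$c\sqrt t\,w-C\log K\le S\le C\sqrt t\,w+C\log K .$$

*Proof.* Put $\delta(\theta,\eta)^2=\mathrm{Var}(f_\theta-f_\eta)$. The upper bound follows from Bernstein's inequality, (T2) and (T1).

For the lower bound, take independent copies $u_i'$ of the seeds and set
$$y_{\theta i}=\frac{f_\theta(u_i)-f_\theta(u_i')}2,\qquad o_\theta=\sum_{i\le t}\Big(\frac{f_\theta(u_i)+f_\theta(u_i')}2-\mathbb Uf_\theta\Big).$$
Selecting one seed from each pair by a fair sign shows that $S=\mathbb E\max_\theta(o_\theta+\sum_i\sigma_iy_{\theta i})$.

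Split independent standard normals as $g_i=g_i'+g_i''$, where $g_i'=g_i1\{|g_i|\le\tau\}$. The function $s\mapsto\mathbb E_\sigma\max_\theta(\tau o_\theta+\sum_i\sigma_is_iy_{\theta i})$ is convex and even in each $s_i$, so it increases with $|s_i|$. Therefore
$$\tau S\ge\mathbb E\max_\theta\Big(\tau o_\theta+\sum_ig_iy_{\theta i}\Big)-\mathbb E\max_\theta\sum_ig_i''y_{\theta i}. \tag{2}$$

Put $\epsilon=\Pr(|g_1|>\tau)^{1/4}$. Cauchy–Schwarz gives $\mathbb E|g_1''|^q\le\epsilon^2q!$ for integers $q\ge2$, and hence
$$\mathbb E|g_1''(y_{\theta1}-y_{\eta1})|^q\le q!\,2^{q-2}\epsilon^2\delta(\theta,\eta)^2/2 .$$
By Bernstein's inequality, (T2) and (T1), the last term of (2) is at most $C\epsilon\sqrt t\,w+C\log K$.

For the first term, define
$$V=\max_{\theta,\eta}\Big(\frac t4\delta(\theta,\eta)^2-\sum_i(y_{\theta i}-y_{\eta i})^2\Big)\ge0 .$$
Each square lies in $[0,4]$ and has mean $\delta(\theta,\eta)^2/2$. Any random variable $\xi\in[0,4]$ satisfies $\mathbb Ee^{-\xi/4}\le e^{-\mathbb E\xi/8}$. Thus $\mathbb Ee^{V/4}\le K^2$, and $\mathbb EV\le8\log K$.

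Take $Z$ and standard normals $\zeta_\theta$ independent of each other and of everything else. Given the seeds, the increments of $\sum_ig_iy_{\theta i}+\sqrt V\zeta_\theta$ dominate those of $\sqrt tZ_\theta/2$. By (T3), the first term of (2) is at least
$$\mathbb E\max_\theta\big(\tau o_\theta+\sqrt tZ_\theta/2\big)-\mathbb E\big[\sqrt V\max_\theta\zeta_\theta\big]\ \ge\ \sqrt t\,w/2-4\log K .$$
For the last step, evaluate at the maximiser of $Z$, which is independent of the centred variables $o_\theta$. Now fix $\tau$ so that $C\epsilon\le1/4$. ∎

**Lemma 4 (Finite Reduction).** *Under Assumption 2, let $T\subset\mathcal M$ be the net of radius $\epsilon=n^{-d-2}$, so that $\log|T|\le C\sqrt n$. Then*
$$\gamma-C\le\gamma_2(T,W_2)\le2\gamma .$$
*If also $\gamma\ge C\sqrt{L_n}$, there is a set $\mathcal C\subset T$ of MMD diameter at most $2/\sqrt n$ with $\gamma_2(\mathcal C,W_2)\ge c\gamma$.*

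*Proof.* For the upper bound, move each approximating point to its nearest point in $T$.

For the lower bound, let $s_0$ be minimal with $2^{s_0}\ge p\log_2(2/\epsilon)$. For $s\le s_0$, approximate $\mathcal M$ by the sets used for $T$. For $s>s_0$, use the nets of radius $2\cdot2^{-2^s/p}\le2(\epsilon/2)^{2^{s-s_0}}$. The additional cost is at most $C2^{s_0/2}\epsilon\le C$.

Finally, partition $T$ into at most $e^{L_n}$ classes of MMD diameter at most $2/\sqrt n$. When $2^{2^{s-1}}\ge e^{L_n}$, approximate $T$ at level $s$ by the union of the level-$(s-1)$ sets of all classes. At earlier levels use a single point. This gives
$$\gamma_2(T,W_2)\le C\sqrt{L_n}+C\max_{\mathcal C}\gamma_2(\mathcal C,W_2),$$
and we take the maximising class. ∎

## B Proofs of Main Results

### B.1 Proof of Lemma 1

Take sets $T_s\subset\mathcal M$ attaining $\gamma_2(\mathcal M,W_2)$, with $T_s=\mathcal M$ from some level $s_0$ onwards. Let $\pi_s\theta$ be a nearest point to $\mathbb P_\theta$ in $T_s$. The strings $v_s(\theta)=(\pi_0\theta,\dots,\pi_s\theta)$, for $s\le s_0$, form a rooted tree with at most $2^{2^{s+1}}$ nodes at depth $s$.

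Attach to each node $v$ a random variable $X_v$ whose law is the last entry of $v$. To do so, draw the root variable, and then draw each child given its parent from an optimal $W_2$ plan. Set $G_\theta=X_{v_{s_0}(\theta)}$, which has law $\mathbb P_\theta$. Then
$$\|G_\theta-X_{v_s(\theta)}\|_{L^2}\le\sum_{r\ge s}W_2(\pi_r\theta,\pi_{r+1}\theta)\le2\sum_{r\ge s}W_2(\mathbb P_\theta,T_r).$$

Approximate $\{G_\theta\}$ at level $s$ by the variables at depth $\max(s-1,0)$, each replaced by its nearest $G_\eta$ in $L^2$. The replacement at most doubles distances. Multiplying by $2^{s/2}$ and exchanging the two sums proves the lemma. ∎

### B.2 Proof of Proposition 1

Put $\Gamma=\gamma_2(\Theta,d_G)$. For $0\le t\le n$, define
$$S_\theta(t)=\frac1n\sum_{i\le t}\big(\Phi(G_\theta(u_i))-\mu(\mathbb P_\theta)\big).$$
We show that there is an $f\in\mathcal F$ such that, for all $t\le n$ and **both** signs,
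$$\mathbb E\max_\theta\|S_\theta(t)\|\le\frac{C\sqrt t\,\Gamma}n+\frac C{\sqrt n},\qquad
\mathbb E\max_\theta\langle S_\theta(t),\pm f\rangle\ge\frac{c\sqrt t\,\Gamma}n-\frac C{\sqrt n}. \tag{3}$$
The proposition is the case $t=n$.

For a function $\phi$, let $w(\phi)=w(-\phi)$ be the quantity $w$ of Lemma 3 for the class $\{\phi\circ G_\theta\}$. By (T1), $w(\phi)\le C\,\mathrm{Lip}(\phi)\,\Gamma$. Expand $\Phi$ as in Lemma 2(a) and apply Lemma 3 to each $\pm\phi_j$, using
$$\max_\theta|x_\theta|\le\max_\theta x_\theta+\max_\theta(-x_\theta)+|x_{\theta_0}|$$
for a fixed $\theta_0$. Summing over $j$ gives the first inequality.

For the second, take independent Gaussian vectors $Z^f$ associated with the classes $\{f\circ G_\theta\}$, and independent standard normals $\zeta_f$. The process $\sum_{f\in\mathcal F}(Z^f_\theta+\zeta_f\,\mathbb P_\theta f)$ has mean squared increments
$$\sum_{f\in\mathcal F}\mathbb E\big(f(G_\theta)-f(G_\eta)\big)^2\ge c\,d_G(\theta,\eta)^2 .$$
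By (T1), $c\Gamma\le\sum_f(w(f)+1)$. Some $f$ therefore has $w(f)\ge c\Gamma-1$, and Lemma 3 applies to $\pm f$. ∎

### B.3 Proof of Theorem 1

Let $T$ and $\epsilon$ be as in Lemma 4. For the lower bound, restrict any generator to $T$ and use Proposition 1 with $d_G\ge W_2$.

For the upper bound, Lemma 1 and Proposition 1 give a generator $(G_\eta)_{\eta\in T}$ with error at most $C(\gamma+1)/\sqrt n$. We extend it to $\mathcal M$ by a partition of unity, in the spirit of Blackwell and Dubins (1983).

Assign each $\theta$ to an $\eta\in T$ with $W_2(\mathbb P_\theta,\mathbb P_\eta)\le\epsilon$. For $z\in\{0,1/n,\dots,1\}^d$, put
$$\omega_z(x)=\prod_{j=1}^d(1-n|x_j-z_j|)_+ .$$
These functions sum to one on $\mathcal X$ and are $n\sqrt d$-Lipschitz. Hence $q_z=(\mathbb P_\eta\omega_z-n\sqrt d\,\epsilon)_+$ satisfies $q_z\le\mathbb P_\theta\omega_z$ for every $\theta$ assigned to $\eta$.

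Enlarge the seed by independent uniform variables. Given $G_\eta$, draw $z$ with probability $\omega_z(G_\eta)$ and accept it with probability $q_z/\mathbb P_\eta\omega_z$. These two steps are shared by all $\theta$ assigned to $\eta$. On acceptance, draw $G_\theta$ from $\omega_z\mathbb P_\theta/\mathbb P_\theta\omega_z$. On rejection, draw it from the normalisation of the nonnegative measure
$$\mathbb P_\theta-\sum_zq_z\frac{\omega_z\mathbb P_\theta}{\mathbb P_\theta\omega_z},$$
omitting terms with $q_z=0$. Then $G_\theta$ has law $\mathbb P_\theta$.

On acceptance, $|G_\theta-G_\eta|\le2\sqrt d/n$. Rejection has probability at most $(n+1)^dn\sqrt d\,\epsilon\le C/n$. The number $F_\eta$ of rejected seeds thus satisfies $\mathbb Ee^{F_\eta}\le C$, and so $\mathbb E\max_\eta F_\eta\le\log|T|+C$. Since $\Phi$ is bounded and Lipschitz,
$$\mathrm{MMD}(\mathbb P^n_\theta\|\mathbb P_\theta)\le\mathrm{MMD}(\mathbb P^n_\eta\|\mathbb P_\eta)+(C+2F_\eta)/n .$$
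Take suprema and expectations. ∎

### B.4 Proof of Theorem 2

For (i), the triangle inequality and (1) give
$$\mathcal E\le2\sup_\theta\mathrm{MMD}(\mathbb P^n_\theta\|\mathbb P_\theta)+2\,\mathrm{MMD}(\mathbb Q^m\|\mathbb Q)+2/\sqrt n .$$
Also $\mathcal E\le D$. Now apply Theorem 1.

For (ii), put $r=c_1\rho$. We first choose $c_1\le1$ small, then $\epsilon\le1/8$ small, and finally the constant in the hypothesis large. The last choice makes $n^{-1/2}+m^{-1/2}$ an arbitrarily small multiple of $\epsilon^4r$.

*The submodel.* Take $\mathcal C$ from Lemma 4, and fix $\mathbb P_0\in\mathcal C$ with embedding $\mu_0$. Some member of $\mathcal M$ is at MMD distance at least $D/3$ from $\mathbb P_0$. By connectedness, there is a $\mathbb P_1\in\mathcal M$ whose embedding satisfies $\|\mu_1-\mu_0\|=\epsilon^2r$. The submodel is $\mathcal C\cup\{\mathbb P_1\}$.

*The data distribution.* Given a generator, take $f$ from (3), applied to $\mathcal C$. Choose its sign so that $\langle\mu_1-\mu_0,f\rangle\ge0$. Put
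$$\mathbb Q=\mathbb P_1+r\,b_f\lambda .$$
This is a probability measure for small $c_1$, since $\mathbb P_1\ge a\lambda$ and $\rho\le2$. Its embedding is $\mu_1+rf$. Thus
$$\mathrm{MMD}(\mathbb P_1\|\mathbb Q)=r,\qquad\mathrm{MMD}(\mathbb P_0\|\mathbb Q)\ge r\sqrt{1+\epsilon^4}.$$
Selecting any member of $\mathcal C$ therefore gives $\mathcal E\ge\epsilon^4r/3-2/\sqrt n\ge c\rho$. It remains to show that a member of $\mathcal C$ is selected.

*Overfitting a fraction of the seeds.* The function $t\mapsto\mathbb E\max_{\mathcal C}\langle S_\theta(t),f\rangle$ vanishes at zero and changes by at most $2/n$ per step. By (3) and $\Gamma\ge c\gamma$, it exceeds $r$ at $t=n$ when $c_1$ is small. Choose $t$ at which it is within $2/n$ of $\epsilon r$. The two inequalities in (3) then give
$$\mathbb E\max_{\mathcal C}\|S_\theta(t)\|\le C_1\epsilon r+C/\sqrt n,$$
where $C_1$ does not depend on $\epsilon$. By (T4), both maxima have variance at most $1/n$.

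Let $\tilde\theta$ maximise $\langle S_\theta(t),f\rangle$ over $\mathcal C$, and put $e=\mu(\mathbb P^n_{\tilde\theta})-\mu_0$. The last $n-t$ seeds are independent of $\tilde\theta$, and $\mathcal C$ has MMD diameter at most $2/\sqrt n$. Hence $\mathbb E\|e-S_{\tilde\theta}(t)\|^2\le C/n$. With probability at least $3/4$, it follows that
$$\langle e,f\rangle\ge\epsilon r/2,\qquad\|e\|\le2C_1\epsilon r .$$
For $\epsilon\le1/(8C_1^2)$, this implies $\|e-rf\|^2\le r^2(1-\epsilon/2)$. Consequently
$$\mathrm{MMD}(\mathbb P^n_{\tilde\theta}\|\mathbb Q)\le r(1-\epsilon/4)+\epsilon^2r\le r(1-\epsilon/8).$$

With probability at least $3/4$, we also have
$$\mathrm{MMD}(\mathbb P^n_1\|\mathbb P_1)+2\,\mathrm{MMD}(\mathbb Q^m\|\mathbb Q)+2/\sqrt n<\epsilon r/8 .$$
When both events occur, $\mathbb P_1$ violates (1), so the estimator selects a member of $\mathcal C$. ∎

### B.5 Proof of Theorem 3

The hypotheses imply $\gamma\ge C\sqrt{L_n}$. Take $\mathcal C$ and $\mu_0$ as in B.4, and define the seminorm $\|v\|_{\mathcal F}=\max_{f\in\mathcal F}\langle v,f\rangle\le\|v\|$.

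Put $r=c_1\gamma/\sqrt n$. For small $c_1$, (3) shows that every generator satisfies
$$r\le\mathbb E\max_{\mathcal C}\|S_\theta(\lfloor n/2\rfloor)\|_{\mathcal F}\le2 .$$
Taking the constant in the hypothesis large makes both $\sqrt{L_n/n}\big/m^{-1/2}$ and $m^{-1/2}/r$ as small as we wish.

*The model.* Define
$$\mathcal A=\{\mathbb P:\ \mathbb P\ge a\lambda/4,\ \|\mu(\mathbb P)-\mu_0\|_{\mathcal F}\ge r\}.$$
Let $\mathcal N\subset\mathcal A$ be an MMD net of radius $2/\sqrt n$ with at most $e^{L_n}$ elements. Set $\mathcal M'=\mathcal C\cup\mathcal N$, and fix any generator of $\mathcal M'$.

*A fixed distribution that the simulations imitate.* Choose $t\le n/2$ such that $\mathbb E\max_{\mathcal C}\|S_\theta(t)\|_{\mathcal F}$ is within $2/n$ of $r-10/\sqrt m$. Let $\tilde\theta$ attain this maximum, and put
$$\tilde R=\frac1n\sum_{i\le t}\delta_{G_{\tilde\theta}(u_i)}+\Big(1-\frac tn\Big)\mathbb P_{\tilde\theta}\ \ge\ a\lambda/2 .$$
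Its embedding is $\mu(\mathbb P_{\tilde\theta})+S_{\tilde\theta}(t)$. By (T4) and independence of the remaining seeds, with probability at least $1/2$,
$$\mathrm{MMD}(\mathbb P^n_{\tilde\theta}\|\tilde R)\le\frac C{\sqrt n},\qquad\Big|\,\|\mu(\tilde R)-\mu_0\|_{\mathcal F}-r+\frac{10}{\sqrt m}\Big|\le\frac C{\sqrt n}. \tag{4}$$

One of the balls defining $L_n$ contains $\tilde R$ on a subevent of (4) of probability at least $e^{-L_n}/2$. Fix a value $R$ of $\tilde R$ on this subevent. Then $R$ is nonrandom, dominates $a\lambda/2$, and satisfies the second inequality in (4). Moreover,
$$Y=\min_{\theta\in\mathcal C}\mathrm{MMD}(\mathbb P^n_\theta\|R)$$
is at most $C/\sqrt n$ with probability at least $e^{-L_n}/2$. The lower tail bound in (T4) forces $\mathbb EY\le C\sqrt{L_n/n}$.

By (T4) and a union bound, also $\mathbb E\max_{\mathbb P\in\mathcal N}\mathrm{MMD}(\mathbb P^n\|\mathbb P)\le C\sqrt{L_n/n}$. Hence, with probability at least $1/2$ over the seeds,
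$$Y\le m^{-1/2},\qquad\max_{\mathbb P\in\mathcal N}\mathrm{MMD}(\mathbb P^n\|\mathbb P)\le m^{-1/2}. \tag{5}$$

*The data distribution.* Let $f\in\mathcal F$ attain $\|\mu(R)-\mu_0\|_{\mathcal F}$. Then $R+11m^{-1/2}b_f\lambda$ belongs to $\mathcal A$. Choose $\mathbb Q\in\mathcal N$ within $2/\sqrt n$ of it, and set $\mathbb Q'=\mathbb Q-11m^{-1/2}b_f\lambda$. This is a probability measure within $2/\sqrt n$ of $R$. Since $\mathbb Q\ge a\lambda/4$, it satisfies $\chi^2(\mathbb Q'\|\mathbb Q)\le C/m$.

Let $B$ be the event that the empirical measure of the data is within $3/\sqrt m$ of $R$. For data drawn from $\mathbb Q'$, it has probability at least $3/4$. By Cauchy–Schwarz, its probability for data drawn from $\mathbb Q$ is at least
$$(3/4)^2(1+C/m)^{-m}\ge c .$$

The events $B$ and (5) are independent. When both occur, some member of $\mathcal C$ has simulated loss at most $4/\sqrt m$. Every member of $\mathcal N$ is at distance at least $9/\sqrt m$ from $R$, and so has simulated loss at least $5/\sqrt m$. By (1), the estimator selects a member of $\mathcal C$. Its distance from $\mathbb Q\in\mathcal A$ is at least $r-2/\sqrt n\ge r/2$. ∎

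### B.6 Proof of Proposition 2

Choose $\beta>0$ with $1/2+1/d+\beta<\alpha$. Take $N=M^d\asymp n^{1+\beta}$ with $M$ an integer, and put $K=\lfloor n^{1/2+1/d+\beta}\rfloor$ and $h=1/(2M)$. Let $\mathcal Z=\{0,1/M,\dots,1-1/M\}^d$.

For $A\in\mathcal Z^K$, obtain $\mathbb P_A$ from the uniform law on $\mathcal Z$ by moving each site listed in $A$ by $h$ in the first coordinate. The model has log-cardinality at most $K\log N\le n^\alpha$ and $W_2$-diameter at most $2h\sqrt{K/N}$. Therefore
$$\gamma\le ChK\sqrt{\log N/N}=o(hK/\sqrt n),\qquad hK/\sqrt n\to\infty .$$

Fix a generator, and let $R_t=\mathbb E\max_A\sum_{i\le t}\langle\boldsymbol\sigma_i,G_A(u_i)\rangle$, which is nondecreasing in $t$. By Lemma 2(b), each coordinate of $x$ is a Lipschitz function of $(f(x))_{f\in\mathcal F}$. Thus (T5) and desymmetrisation give $R_n\le C(n\Delta_n(G)+\sqrt n)$. It suffices to prove $R_K\ge chK$.

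Call $V\subset\mathcal Z^K$ *large* if $|V|\ge e^{-K/100}N^K$. Let $s(V)=\Pr(G_A(u)\ne G_B(u))$, where $A,B$ are independent and uniform on $V$.

*Case 1: $s(V)\ge1/10$ for every large $V$.* Put $Y_A=\langle\boldsymbol\sigma,G_A(u)\rangle$. Distinct support points differ by at least $h$ in some coordinate, so $\Pr(|Y_A-Y_B|\ge h)\ge1/20$.

Given $(u,\boldsymbol\sigma)$, let $q^+\ge q^-$ be the $\lceil|V|/160\rceil$-th largest and smallest values of $Y_A$ on $V$. If $q^+-q^-<h$, the conditional probability that $|Y_A-Y_B|\ge h$ is at most $1/40$. Hence $\Pr(q^+-q^-\ge h)\ge1/40$, and symmetry of $\boldsymbol\sigma$ gives $\mathbb Eq^+\ge h/80$.

Start from $V=\mathcal Z^K$ and reveal the pairs $(u_i,\boldsymbol\sigma_i)$ in turn, each time keeping the indices with $Y_A\ge q^+$. The set stays large for $cK$ steps. Evaluating at a surviving index gives $R_K\ge chK$.

*Case 2: $s(V)<1/10$ for some large $V$.* There are then $B\in V$ and $V'\subset V$ with $|V'|\ge|V|/2$ such that $\mathbb U(G_A\ne G_B)\le1/5$ for all $A\in V'$.

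Let $z_i\in\mathcal Z$ be the original site of the atom $G_B(u_i)$. The vector $(z_i)_{i\le K}$ is uniform on $\mathcal Z^K$. By (T4), its expected Hamming distance from $V'$ is at most $K/10$ for large $n$. Also $\Pr(z_i\ne G_B(u_i))\le K/N\to0$.

If $A_i=z_i=G_B(u_i)$, then almost surely $G_A(u_i)\ne G_B(u_i)$, since $\mathbb P_A$ has no mass at $A_i$. It follows that
$$\mathbb E\max_{A\in V'}\sum_{i\le K}\big(1\{G_A(u_i)\ne G_B(u_i)\}-\mathbb U(G_A\ne G_B)\big)\ge K/2 .$$
The indicator equals $\min\{1,|G_A(u_i)-G_B(u_i)|/h\}$. By symmetrisation and (T5), the left side is at most $CR_K/h$. ∎

## C Mixture and Density Models

### C.1 Proof of Proposition 3

Rounding the atoms to a grid verifies Assumption 2 with $p\le CN$.

Let $H:[0,1]\to\mathcal X$ be a Hilbert curve, which is surjective and $1/d$-Hölder. The sorted generator is the standard one restricted to
$$\Theta_{\rm s}=\{(H(t_1),\dots,H(t_N)):t_1\le\dots\le t_N\},$$
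and this set parametrises the whole model. On both parameter sets, $d_G(\theta,\eta)=|\theta-\eta|/\sqrt{2N}$.

Apply Proposition 1 and (T1) to a net of radius $1/n$ for the distance $\max_j|\theta_j-\eta_j|$. This gives
$$1+\sqrt n\,\Delta_n(G)\asymp1+w(\Theta),\qquad w(\Theta)=N^{-1/2}\,\mathbb E\sup_{\theta\in\Theta}\sum_j\langle g_j,\theta_j\rangle,$$
where the $g_j$ are independent standard Gaussian vectors. Clearly $w(\mathcal X^N)\asymp\sqrt N$.

For $\theta\in\Theta_{\rm s}$, split the indices into $2^i$ equal consecutive blocks $b$, and let $\ell_b$ be the diameter of the atoms in block $b$. The Hölder property gives $\sum_b\ell_b^d\le C$, and hence $\sum_b\ell_b^2\le C2^{i(1-2/d)}$. Let $\theta^{(i)}$ replace each atom by the first in its block. Summing over the blocks $b'$ of the next level, Cauchy–Schwarz gives
$$\sum_j\langle g_j,\theta_j^{(i+1)}-\theta_j^{(i)}\rangle\le C2^{i(1/2-1/d)}\Big(\sum_{b'}\Big|\sum_{j\in b'}g_j\Big|^2\Big)^{1/2}.$$
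The last factor does not depend on $\theta$ and has expectation at most $\sqrt{Nd}$. The term $\theta^{(0)}$ contributes at most $d\sqrt N$. Summing over $i<\log_2N$ yields $w(\Theta_{\rm s})\le CN^{1/2-1/d}$. Since $W_2\le d_G$, (T1) gives the same bound for $\gamma$.

For the reverse bound, write $N=M^d$ and divide $\mathcal X$ into $N$ equal cubes. Place one atom in each, displaced from the centre by $\pm1/(4M)$ in the first coordinate. The Varshamov–Gilbert bound supplies $2^{N/8}$ sign patterns at pairwise Hamming distance at least $N/8$. The common background cancels in $W_1$, so the corresponding distributions satisfy $W_2\ge W_1\ge c/M$. A single level in the definition of $\gamma_2$ now gives $\gamma\ge c\sqrt N/M$. Theorem 1 completes the proof. ∎

### C.2 Proof of Proposition 4

For densities in $[a,1/a]$ on a convex domain,
$$\sqrt a\,\|\mathbb P-\mathbb P'\|_{\dot H^{-1}}\le W_2(\mathbb P,\mathbb P')\le a^{-1/2}\|\mathbb P-\mathbb P'\|_{\dot H^{-1}};$$
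see Santambrogio (2015, Section 5.5.2). Here
$$\|\mathbb P-\mathbb P'\|^2_{\dot H^{-1}}=\sum_j\kappa_j^{-1}(\mathbb Pe_j-\mathbb P'e_j)^2,$$
which is the mean squared increment of the stated Gaussian process. Apply (T1) to a separable version of this process. ∎
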